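\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\EB}{\mathcal{E}_{\mathrm{B}}}
\newcommand{\Eg}{\mathcal{E}_{\mathrm{glob}}}
\newcommand{\El}{\mathcal{E}_{\mathrm{loc}}}
\newcommand{\Cg}{C_{\mathrm{glob}}}
\newcommand{\Cl}{C_{\mathrm{loc}}}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{The Price of Learned Variational Reconstruction in Low-Dose CT:\\ 0 dB, 3 dB, or Unbounded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learned descent networks reconstruct a CT image by minimizing a fixed data fidelity plus a learned regularizer. We determine how much accuracy this structure can cost when the regularizer is arbitrary and is tuned to both the scanner and the image distribution. For every regular noise law and every fidelity that is a sum over rays, the worst-case ratio of the best attainable mean squared error to the Bayes error is $1$, $2$ or $\infty$. It is finite exactly when the fidelity is equivalent to the negative log-likelihood. It then equals $1$ for exponential families with canonical link, and $2$ for all other noise laws. If every local minimizer must be accurate, the value $2$ becomes $\infty$. For photon counts with electronic noise, the exact likelihood thus has a worst-case loss of exactly a factor two. Least squares, weighted least squares and the shifted Poisson fidelity have unbounded loss, however the regularizer is trained.
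\end{abstract}

\section{Introduction}
Lowering the dose of a Computed Tomography (CT) scan leaves few photons on each ray, so that the readings carry both counting noise and electronic noise. Learned reconstruction methods deal with this noise in two ways. A direct network is trained to map the data to an image, and at best it computes the posterior mean. A learned variational model keeps an explicit data fidelity $f$, learns a regularizer $r$, and returns a minimizer of $f+r$.

The Efficient Learned Descent Algorithm (ELDA) of Zhang, Alvandipour, Xia, Zhang, Ye and Chen \cite{elda} takes the second route. Its fidelity is least squares on the logarithm of Poisson--Gaussian readings. Its regularizer is a nonconvex network, trained so that the minimizer has small mean squared error. Its convergence theorem states that a subsequence of the iterates accumulates only at Clarke stationary points. The hope behind this design is that a sufficiently rich regularizer gives interpretability and convergence at no cost in accuracy.

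We determine when this hope is justified. Call the worst-case ratio between the error of the best regularizer and the error of the posterior mean the \emph{price} of the model. The worst case is taken over scanners and image distributions. Table~\ref{tab:main} gives the price in every case.

\begin{table}[h]
\centering
\caption{The price of a learned variational model (Theorems~\ref{thm:glob} and~\ref{thm:loc}).}
\label{tab:main}
\begin{tabular}{llcc}
\toprule
Data fidelity & Noise law & Global minimizers & All local minimizers\\
\midrule
likelihood & canonical exponential family & $1$ & $1$\\
likelihood & any other & $2$ & $\infty$\\
any other & any & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

The first row is essentially known, and the upper bound $2$ follows quickly from a known sampling identity. Our contributions are the lower bounds, which hold for all regularizers, and their application to CT.
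\begin{itemize}[leftmargin=*]
\item The factor $2$ is sharp for \emph{every} noise law outside the canonical families. An arbitrarily small amount of electronic noise raises the price of transmission CT from $1$ to $2$.
\item No regularizer can compensate for a fidelity that is not equivalent to the likelihood. On any fixed scanner geometry, there are distributions of multi-slice volumes whose Bayes error per pixel tends to zero, while every regularizer leaves a constant error per pixel.
\item Outside the first row, no regularizer can in general keep all local minimizers within a bounded factor of the Bayes error. Convergence to a stationary point therefore cannot by itself certify near-optimal accuracy.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:method} defines the model and its price. Section~\ref{sec:analysis} contains the lemmas and the two theorems. Section~\ref{sec:ct} applies them to low-dose CT.

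\section{Related Works}\label{sec:related}
ELDA builds on the Learnable Descent Algorithm of Chen et al.\ \cite{lda} and has recently been adapted to cross-domain reconstruction \cite{transfer}. These papers analyze the iterates for a given regularizer. They do not compare the resulting estimator with the Bayes estimator.

Closest to our question is the work of Gribonval \cite{grib} and of Gribonval and Machart \cite{gm}. They showed that under Gaussian noise the posterior mean solves a penalized least squares problem, whose penalty is generally not the negative log-prior. Gribonval and Nikolova \cite{gn} extended this to denoising in certain exponential families, showed that it fails for other multivariate noise laws, and asked what happens with other fidelities. Liu \cite{liu} considers whether one regularizer can reproduce posterior means at two noise levels. These are questions of exact representation. A failure of exact representation leaves open whether the loss in accuracy is negligible or unbounded.

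Lower bounds on the error are known for restricted penalties. Celentano and Montanari \cite{cm} treat convex penalties in high-dimensional regression. Zhang, Wainwright and Jordan \cite{zwj} treat the worst local minimizer for separable penalties. Brauer et al.\ \cite{brauer} study the expressivity of bilevel learning and unrolling with quadratic penalties. For Poisson imaging, Spitzer et al.\ \cite{spitzer} find that the choice of fidelity matters little under Tikhonov-type regularization, and they caution that strong learned priors may behave differently. We know of no earlier determination of the price over all nonconvex, nonseparable regularizers.

Several of our tools are borrowed. Lemma~\ref{lem:convex} adapts the duality argument of \cite{grib,gm,gn}. Lemma~\ref{lem:sample} combines Gumbel-max sampling \cite{py,mtm} with the fact that a posterior sample has twice the Bayes error; see \cite{bm}. Lemma~\ref{lem:code} combines random coding, soft covering \cite{wyner,hv} and Marton's inequality \cite{marton}; see \cite{pv} for a related use of transportation inequalities for channel codes. It is classical that a mismatched decoding metric can fail below capacity \cite{mkls}. That decoder must return a codeword, whereas a variational model may return any image and add any bias $r$. We eliminate $r$ by an averaged form of cyclical monotonicity \cite{rochet}.

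\section{Method}\label{sec:method}
\subsection{Measurement Model and Data Fidelity}
Images lie in $\Xc=[0,1]^n$. A \emph{scanner} is a matrix $A\in\R^{M\times n}$ with nonnegative rows $a_1,\dots,a_M$, each of sum at most one. Thus line integrals are scaled to lie in $[0,1]$. The \emph{noise law} is a family of densities $p(y|t)$, $t\in[0,1]$, with respect to a $\sigma$-finite measure $\mu$ on a standard Borel space $\Yc$. The image $X$ has a prior distribution $\pi$. Given $X=x$, the data $B\in\Yc^M$ have density $p_A(b|x)=\prod_j p(b_j|a_j\cdot x)$. A \emph{stack of $N$ slices} is the block diagonal scanner $I_N\otimes A$.

The reconstruction model is
\begin{equation}\label{eq:model}
\min_{x\in\Xc}\ \phi(x;b):=f(x;b)+r(x),\qquad f(x;b)=\sum_{j=1}^M F(a_j\cdot x,b_j).
\end{equation}
The fidelity $F(t,y)$ is Borel and is continuous in $t$. It may include any preprocessing or weighting of the reading $y$. The regularizer $r$ is any continuous function on $\Xc$. Write
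\[
\ell_y(t)=\log p(y|t)-\log p(y|0).
\]

\begin{definition}
The fidelity is \emph{matched} if there are $c>0$ and a function $u$ such that, for almost every $y$,
\[
F(t,y)-F(0,y)=-c\,\ell_y(t)+u(t)\quad\text{for all }t.
\]
The noise law is \emph{canonical} if there are functions $T,\psi$ such that, for almost every $y$, we have $\ell_y(t)=T(y)t-\psi(t)$ for all $t$.
\end{definition}

\subsection{Error of the Best Learned Regularizer}
Let $S_r(b)$ and $S_r^{\rm loc}(b)$ be the sets of global and local minimizers in \eqref{eq:model}. Define
\begin{gather*}
\EB(A,\pi)=\E\|X-\E[X|B]\|^2,\\
\Eg(A,\pi)=\inf_r\E\sup_{z\in S_r(B)}\|z-X\|^2,\qquad
\El(A,\pi)=\inf_r\E\sup_{z\in S^{\rm loc}_r(B)}\|z-X\|^2 .
\end{gather*}
Then $\EB\le\Eg\le\El$. The quantity $\Eg$ is the value of the bilevel training problem with unlimited data and an unrestricted regularizer. The quantity $\El$ is the best error that can be guaranteed from the knowledge that the output is a local minimizer.

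These expectations are well defined. For $\rho>0$, the set of pairs $(g,z)\in C(\Xc)\times\Xc$ such that $z$ minimizes $g$ on the open ball of radius $\rho$ around $z$ is closed. The supremum of $\|z-x\|^2$ over such $z$ is therefore upper semicontinuous in $(g,x)$. Taking $\rho>\sqrt n$ gives global minimizers, and taking the supremum over $\rho=1/k$ gives local ones.

By this semicontinuity and Fatou's lemma, $\Eg$ does not change when $r$ is restricted to a class that is uniformly dense up to additive constants. One such class is $r=|g|$, where $g$ is a network with biases, one hidden layer and a smoothed ReLU activation \cite{leshno}.

\begin{definition}
The \emph{price} $\Cg$ of the pair $(p,F)$ is the least constant $C$ such that $\Eg(A,\pi)\le C\,\EB(A,\pi)$ for all scanners $A$, of any size, and all priors $\pi$. It is $\infty$ if there is no such constant. The price $\Cl$ is defined in the same way from $\El$.
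\end{definition}

\section{Error Analysis}\label{sec:analysis}
The following assumptions are in force from now on. Section~\ref{sec:ct} verifies them for CT.

\smallskip\noindent
(A1): $p$ is Borel and positive, it is $C^2$ in $t\in[0,1]$, and distinct values of $t$ give distinct laws.\\
(A2): The Fisher information $\int\ell_y'(t)^2p(y|t)\,d\mu(y)$ is at most a constant $I_{\max}$.\\
(A3): $G(y):=\sup_t|\ell_y(t)|+\sup_t|F(t,y)-F(0,y)|$ is integrable under each law $p(\cdot|t)$.
\smallskip

We normalize $F(0,y)=0$ and take $\mu$ to be the law of a reading at $t=0$. Then $\mu$ is a probability measure and $p(y|t)=e^{\ell_y(t)}$. Integrals over data are taken with respect to products of $\mu$ unless another measure is shown. If $F$ is matched, we absorb $c$ and $u$ into the regularizer and assume $F=-\ell$, so that $p_A(b|x)=e^{-f(x;b)}$.

We use two standard facts. First, if $h$ and $d\ge0$ are continuous on a compact set and $d$ has a zero, then
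\begin{equation}\label{eq:penalty}
\min(h+\lambda d)\ \uparrow\ \min_{\{d=0\}}h\qquad\text{as }\lambda\to\infty.
\end{equation}
Second, let $d_H$ be the Hamming distance on the $N$-fold product of a standard Borel space, and let $Q$ be a product probability measure. Marton's inequality \cite{marton}, \cite[Ch.~8]{blm} states that any probability measure $P$ has a coupling with $Q$ such that
\begin{equation}\label{eq:marton}
\E\, d_H\le\sqrt{N\KL(P\|Q)/2}.
\end{equation}

\subsection{Upper Bounds}
\begin{lemma}\label{lem:convex}
If $F$ is matched and $p$ is canonical, then $\El=\EB$ for all $A$ and $\pi$. The infimum is approached by regularizers for which $\phi(\cdot;b)$ is convex for almost every $b$.
\end{lemma}
\begin{proof}
Here $f(x;b)=-\zeta\cdot x+\Psi(x)$, with $\zeta=\sum_jT(b_j)a_j$ and $\Psi(x)=\sum_j\psi(a_j\cdot x)$. The function $\Phi(\omega)=\log\int e^{\omega\cdot x-\Psi(x)}d\pi(x)$ is smooth and convex, and $\nabla\Phi(\zeta)=\E[X|B=b]\in\Xc$. Put
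\[
r(x)=\max_{\|\omega\|\le\lambda}\{\omega\cdot x-\Phi(\omega)\}-\Psi(x).
\]
Then $\phi(x;b)=\max_{\|\omega\|\le\lambda}\{(\omega-\zeta)\cdot x-\Phi(\omega)\}$ is convex in $x$. If $\|\zeta\|<\lambda$, it is at least $-\Phi(\zeta)$. Equality holds exactly when $\omega=\zeta$ attains the maximum, that is, when $x=\nabla\Phi(\zeta)$. So the posterior mean is then the only local minimizer. The error is at most $\EB+n\PP(\|\zeta\|\ge\lambda)$, and we let $\lambda\to\infty$.
\end{proof}

\begin{lemma}\label{lem:sample}
If $F$ is matched, then $\Eg\le2\EB$ for all $A$ and $\pi$.
\end{lemma}
\begin{proof}
Draw $X_1,\dots,X_k$ from $\pi$ and $\xi_1,\dots,\xi_k$ from the unit exponential law, independently of each other and of $(X,B)$. Let $J$ be the index $j$ that minimizes $f(X_j;B)+\log\xi_j$. It is almost surely unique. Given $X,B,X_1,\dots,X_k$, the variable $\xi_j/p_A(B|X_j)$ is exponential with rate $p_A(B|X_j)$. Hence
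\[
\E\|X_J-X\|^2=\E\,\frac{\sum_jp_A(B|X_j)\|X_j-X\|^2}{\sum_jp_A(B|X_j)}
\ \longrightarrow\ \E\int\|x-X\|^2\,\pi(dx|B)=2\EB
\]
as $k\to\infty$, by the law of large numbers and bounded convergence. Given $\eta>0$, we can therefore fix $k$ and values $(x_j,\xi_j)$ such that $J=J(b)$ is unique for almost every $b$ and $\E\|x_J-X\|^2\le2\EB+\eta$.

Let $r_\lambda(x)=\min_j\{\log\xi_j+\lambda\|x-x_j\|\}$. Fix such a $b$, take $z_\lambda\in S_{r_\lambda}(b)$, and let $j_\lambda$ attain the minimum in $r_\lambda(z_\lambda)$. Then
\[
f(z_\lambda;b)+\log\xi_{j_\lambda}+\lambda\|z_\lambda-x_{j_\lambda}\|\le f(x_J;b)+\log\xi_J .
\]
As $\lambda\to\infty$ this forces $z_\lambda-x_{j_\lambda}\to0$, and then $j_\lambda=J$ for large $\lambda$. So all minimizers tend to $x_J$, and bounded convergence gives $\Eg\le2\EB+\eta$.
\end{proof}

\subsection{A Lower Bound for All Regularizers}
We consider stacks whose slices have type $0$ or $1$, with the sequence of types drawn from a list. The list is as large as the data can resolve. We then perturb the data so that their distribution barely changes. On average, the fidelity of a global minimizer cannot decrease under such a perturbation, and this constraint does not involve $r$.

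\begin{lemma}\label{lem:code}
Let $\kappa_1=\kappa\in(0,1)$ and $\kappa_0=1-\kappa$. Let $W_0,W_1,W_0',W_1'$ be probability densities with
$\sum_u\kappa_uW_u=\sum_u\kappa_uW_u'=\overline W>0$ and
\[
I':=\sum_u\kappa_u\KL(W'_u\|\overline W)\ <\ I:=\sum_u\kappa_u\KL(W_u\|\overline W).
\]
There are lists of words in $\{0,1\}^N$ with the following properties as $N\to\infty$. Here $U$ is a uniformly chosen entry of the list, and given $U$ the vectors $B$ and $B'$ have densities $\prod_iW_{U_i}$ and $\prod_iW'_{U_i}$.
\begin{enumerate}[label=(\alph*),nosep]
\item The fraction $\bar\kappa_N$ of ones in the list tends to $\kappa$.
\item $U$ can be recovered from $B$ with error probability $o(1)$.
\item The laws of $B$ and $B'$ have a coupling with $\E\,d_H=o(N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $S(u,b)=\sum_i\log(W_{u_i}(b_i)/\overline W(b_i))$. For a word with independent Bernoulli$(\kappa)$ letters and its own output, $S$ is a sum of independent, identically distributed, integrable terms of mean $I\le\log2$. Choose $\delta_N\in(0,I)$ tending to zero so slowly that $N\delta_N\to\infty$ and $\PP(S\le N(I-\delta_N/2))\to0$. Draw $K=\lceil e^{N(I-\delta_N)}\rceil$ such words independently.

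Decode by taking the first word $u$ with $S(u,B)>N(I-\delta_N/2)$. A word $\widetilde U$ independent of $B$ satisfies $\E[e^{S(\widetilde U,B)}|B]=1$. By Markov's inequality, the expected error probability is at most $o(1)+e^{-N\delta_N/2}$.

Let $P$ be the law of $B$ given the list. Its density relative to $\overline W^{\otimes N}$ is $K^{-1}\sum_ue^{S(u,b)}$, the sum being over the list. Jensen's inequality, applied to the words that were not sent, gives
\[
\E\KL(P\|\overline W^{\otimes N})\le\E\log(1+e^{S}/K)\le\log2+\E(S-\log K)_+=o(N).
\]
The last step is the law of large numbers in $L^1$. The same bound holds for the law of $B'$, since $I'<I$. Also $\E|\bar\kappa_N-\kappa|\to0$.

We can therefore fix lists for which the error probability, the two divergences divided by $N$, and $|\bar\kappa_N-\kappa|$ all tend to zero. Applying \eqref{eq:marton} twice and gluing the two couplings gives (c).
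\end{proof}

Now fix a scanner $A_0$ for one slice, with fidelity $f_0$, and put $G_0(b)=\sum_jG(b_j)$. Fix a slice $x^0$ and a finitely supported slice prior $\pi_1$, and let $\pi_0$ be the point mass at $x^0$. Let $W_u$ be the density of the slice data under $\pi_u$. Put
\[
\Lambda=\log(W_1/W_0),\qquad \tilde f(z;b)=f_0(z;b)-f_0(x^0;b),\qquad
e_u(z,b)=\E_{\pi_u}\big[\|z-X\|^2\,\big|\,B=b\big].
\]
Note that $e^{-G_0}\le W_u\le e^{G_0}$ and $|\tilde f|\le2G_0$.

\begin{definition}
An \emph{exchange} is a finite measure $\gamma$ on pairs $(b,b')$ of slice data with two properties. Its marginals have bounded densities $g,g'$ that vanish outside a set $\{G_0\le C\}$, and
\begin{equation}\label{eq:exchange}
\int\big(\Lambda(b')-\Lambda(b)\big)\,d\gamma<0 .
\end{equation}
\end{definition}

Disintegrate an exchange in both directions:
\[
\gamma(db,db')=W_1(b)\,db\ \Gamma_1(b,db')=W_0(b')\,db'\ \Gamma_0(b',db).
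\]
The kernels $\Gamma_u$ can be taken to have uniformly bounded mass, to be carried by $\{G_0\le C\}$, and to vanish when their first argument is outside that set. The functions
\[
H_u(z,b)=\int\big(\tilde f(z;b')-\tilde f(z;b)\big)\,\Gamma_u(b,db')
\]
are then bounded, continuous in $z$, and zero at $z=x^0$. Define
\begin{equation}\label{eq:theta}
\Theta=\int\min_z\big\{e_1(z,b)-H_1(z,b)\big\}\,W_1(b)\,db .
\end{equation}

\begin{lemma}\label{lem:exchange}
For every exchange and every $\eta>0$, there are $\kappa>0$ and finitely supported priors $\pi^N$ for the stacks $A_N=I_N\otimes A_0$ such that
\[
\limsup_{N\to\infty}\frac{\EB(A_N,\pi^N)}N\le\kappa\,\EB(A_0,\pi_1),\qquad
\liminf_{N\to\infty}\frac{\Eg(A_N,\pi^N)}N\ge\kappa(\Theta-\eta).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:penalty} and bounded convergence, we can fix $\kappa\in(0,1/2)$ so small that
\[
\Theta_0:=\int\min_z\Big\{\frac{1-\kappa}{\kappa}\|z-x^0\|^2-H_0(z,b)\Big\}W_0(b)\,db\ \ge-\eta .
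\]
Put $\kappa_1=\kappa$ and $\kappa_0=1-\kappa$.

\emph{Step 1: the perturbation.} Let $\epsilon>0$ be small. Given a slice of type $u$ with data $b$, draw new data from $(\epsilon/\kappa_u)\Gamma_u(b,\cdot)$, placing the remaining probability at $b$ itself. The new data have densities $W_u'$ given by
\[
\kappa_1W_1'=\kappa_1W_1+\epsilon(g'-g),\qquad \kappa_0W_0'=\kappa_0W_0-\epsilon(g'-g).
\]
The mixture $\overline W$ is unchanged. The functions $W_u$ are bounded above and away from zero wherever $g'-g\ne0$, so we may differentiate $I'$ under the integral. Its derivative at $\epsilon=0$ is $\int(g'-g)\Lambda$, which is negative by \eqref{eq:exchange}. Fix $\epsilon>0$ with $I'<I$.

\emph{Step 2: the prior.} Take the lists of Lemma~\ref{lem:code}. To draw $X=(X_1,\dots,X_N)$ from $\pi^N$, pick a word $U$ uniformly and then draw $X_i\sim\pi_{U_i}$ independently. Consider the estimator that decodes $U$ and then applies, in each slice, the posterior mean for the decoded type. Its error is at most $N\bar\kappa_N\EB(A_0,\pi_1)+o(N)$. This proves the first assertion.

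\emph{Step 3: eliminating the regularizer.} Let $r$ be any regularizer on the stack and let $Z=Z(B)$ be a measurable choice of global minimizer. Obtain $B'$ from $(U,B)$ by applying Step~1 independently in each slice. By Lemma~\ref{lem:code}(c), we can enlarge the probability space to carry a vector $B''$ that has the law of $B$ and satisfies $\E\,d_H(B',B'')=o(N)$.

Let $V(b)=\min_z\{\sum_i\tilde f(z_i;b_i)+r(z)\}$. Since $|V(b)-\min r|\le2\sum_iG_0(b_i)$, the variable $V(B)$ is integrable. The point $Z$ is optimal for $B$ and feasible for $B''$. Therefore
\begin{equation}\label{eq:cyc}
0=\E V(B'')-\E V(B)\le\sum_i\E\big[\tilde f(Z_i;B_i'')-\tilde f(Z_i;B_i)\big].
\end{equation}
Each $B'_i$ and each $B''_i$ has density at most $\overline W/\kappa$. So, for every $D>0$, replacing $B''$ by $B'$ changes the right side of \eqref{eq:cyc} by at most
\[
4D\,\E\,d_H(B',B'')+\frac{4N}{\kappa}\int_{\{G_0>D\}}G_0\overline W .
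\]
By (A3), the change is $o(N)$, uniformly in $r$. Conditioning on $(U,B)$ and dividing by $\epsilon$, we obtain
\begin{equation}\label{eq:constraint}
\sum_i\E\big[\kappa_{U_i}^{-1}H_{U_i}(Z_i,B_i)\big]\ge-o(N).
\end{equation}

\emph{Step 4: the error.} Given $(U,B)$, the slice $X_i$ has the posterior law determined by $\pi_{U_i}$ and $B_i$. Given $U$, the data $B_i$ have density $W_{U_i}$. By \eqref{eq:constraint},
\begin{align*}
\E\|Z-X\|^2=\sum_i\E\,e_{U_i}(Z_i,B_i)
&\ge\sum_i\E\Big[e_{U_i}(Z_i,B_i)-\frac{\kappa}{\kappa_{U_i}}H_{U_i}(Z_i,B_i)\Big]-o(N)\\
&\ge N\bar\kappa_N\Theta+N(1-\bar\kappa_N)\frac{\kappa}{1-\kappa}\Theta_0-o(N).
\end{align*}
The last line does not depend on $r$ and equals $N\kappa(\Theta+\Theta_0)+o(N)$.
\end{proof}

The proof applies to every measurable choice of minimizer, so the bound does not come from unfavorable tie-breaking.

\subsection{The Price of Global Minimization}
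\begin{theorem}\label{thm:glob}
Assume (A1)--(A3).
\begin{enumerate}[label=(\roman*)]
\item If $F$ is matched and $p$ is canonical, then $\Cg=1$.
\item If $F$ is matched and $p$ is not canonical, then $\Cg=2$. Moreover, for every $c<2$ there are a slice scanner, a number $e_*>0$ and priors on its stacks of $N$ slices such that
\[
\limsup\EB/N\le e_*,\qquad \liminf\Eg/N\ge c\,e_* .
\]
\item If $F$ is not matched, then $\Cg=\infty$. Moreover, for every scanner $A_*$ with a row of sum one, there are priors on its stacks of $2N$ slices such that
\[
\EB/N\to0,\qquad\liminf\Eg/N>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:convex}, and the upper bound in (ii) is Lemma~\ref{lem:sample}.

\medskip\noindent\textbf{The lower bound in (ii).}
We construct a slice with one binary pixel about which the data say almost nothing. Its posterior mean is near $1/2$ and has error about $1/4$. An exchange will force the error of a variational model up to about $1/2$. Fix $\eta\in(0,1/16)$.

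\emph{Step 1: two sets of readings.} There is $\beta\in(0,1)$ such that $y\mapsto\ell_y''(\beta)$ is not almost everywhere constant. Otherwise, by using rational $\beta$ and continuity, almost all $\ell_y$ would have the same second derivative, and $p$ would be canonical. Pick $v>v'$ in the essential range of this function and put $\delta=\eta(v-v')/9$. For large $C$, the set
\[
\big\{y:\ G(y)\le C,\ \ |\ell_y'(\beta)|\le C,\ \ |\ell_y''(t)-v|\le\delta\text{ for }|t-\beta|\le1/C\big\}
\]
has positive measure, and so does its analogue for $v'$.

Let $0<\alpha\le\min\{1/C,\beta,1-\beta\}$. Divide $[-C,C]$ into $O(1/\alpha)$ intervals of length at most $\delta\alpha$. By the pigeonhole principle, the two sets have subsets $E$ and $E'$ of measure at least $c_1\alpha$ on which $\ell'_y(\beta)$ is within $\delta\alpha$ of constants $\tau$ and $\tau'$, respectively. Here $c_1>0$ does not depend on $\alpha$. Taylor's formula gives
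\begin{equation}\label{eq:taylor}
\big|\ell_y(\beta+h)-\ell_y(\beta)-\tau h-\tfrac12vh^2\big|\le\tfrac32\delta\alpha^2
\qquad(y\in E,\ |h|\le\alpha).
\end{equation}
The same holds on $E'$ with $\tau'$ and $v'$.

\emph{Step 2: the slice.} A slice is $z=(s,w_1,\dots,w_R)\in[0,1]^{1+R}$. Write $w$ for the mean of the $w_i$. For $k=1,2$, the scanner $A_0$ has $J=\lceil q/\alpha\rceil$ rays of kind $k$, each with line integral
\[
k\alpha s+(\beta-k\alpha/2)\,w .
\]
These rows are nonnegative and have sum at most one. When $w=1$, the line integral is $\beta+k\alpha(s-\frac12)$.

Under $\pi_1$, let $w=1$ and let $s$ be uniform on $\{0,1\}$. Let $x^0$ have $w=1$ and $s=s_0\in(0,\frac12)$, where $(s_0-\frac12)^2=\frac14-3\eta$. The data laws do not depend on $R$.

Under any image, each reading falls in $E$ with probability at least $c_1e^{-C}\alpha$, and likewise for $E'$. By Chebyshev's inequality we can fix $q$, independently of $\alpha$, such that the following event has $W_1$-probability at least $1-\eta/2$: at least one reading of kind $2$ lies in $E$, and at least two readings of kind $1$ lie in $E'$.

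By (A2) and the Cauchy--Schwarz inequality,
\[
\int\big(\sqrt{p(\cdot|t)}-\sqrt{p(\cdot|t')}\big)^2\le\tfrac14I_{\max}(t-t')^2 .
\]
Squared Hellinger distances are subadditive over independent readings. So the data laws for the two images in the support of $\pi_1$ are at squared Hellinger distance $O(J\alpha^2)=O(\alpha)$. Fix $\alpha$ so small that their total variation distance is at most $\eta$. With $m(b)=\PP_{\pi_1}(s=1|B=b)$, this says
\begin{equation}\label{eq:weak}
\int\min\{m,1-m\}\,W_1\ge(1-\eta)/2 .
\end{equation}
Let $\mathcal G$ be the intersection of the above event with $\{G_0\le C'\}$, where $C'$ is so large that $W_1(\mathcal G)\ge1-\eta$.

\emph{Step 3: the exchange.} For $b\in\mathcal G$, obtain $b'$ by changing three readings. Replace the first reading of kind $2$ that lies in $E$ by a draw from $\mu(\cdot|E')$. Replace the first two readings of kind $1$ that lie in $E'$ by draws from $\mu(\cdot|E)$. The three draws are independent.

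Put $\vartheta=(v-v')\alpha^2$. Let $\gamma$ be $\vartheta^{-1}$ times the resulting measure on pairs $(b,b')$, where $b$ has density $W_1\mathbf 1_{\mathcal G}$. There are finitely many choices of three positions, $W_1$ is bounded on $\mathcal G$, and $G\le C$ on $E\cup E'$. So both marginals have bounded densities and are carried by $\{G_0\le C'+3C\}$.

Let $z$ have $w=1$ and put $h=\alpha(s-\frac12)$. Apply \eqref{eq:taylor} to the three old and three new readings. In the change of $f_0=-\sum\ell$, the linear terms cancel:
\[
\Big[(\tau-\tau')2h+\tfrac12(v-v')(2h)^2\Big]-2\Big[(\tau-\tau')h+\tfrac12(v-v')h^2\Big]=\vartheta\,(s-\tfrac12)^2 .
\]
The six remainders total at most $9\delta\alpha^2=\eta\vartheta$. Hence there is $c(b,b')$, independent of $s$, such that
\begin{equation}\label{eq:quadratic}
\big|f_0(z;b')-f_0(z;b)-c(b,b')-\vartheta(s-\tfrac12)^2\big|\le\eta\vartheta\qquad\text{when }w=1 .
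\end{equation}
Since the likelihood is $e^{-f_0}$, it follows that
\[
W_1(b')\le W_1(b)\,e^{-c(b,b')-\vartheta(1/4-\eta)},\qquad
W_0(b')\ge W_0(b)\,e^{-c(b,b')-\vartheta(1/4-2\eta)} .
\]
Thus $\Lambda(b')-\Lambda(b)\le-\eta\vartheta$, and $\gamma$ is an exchange.

\emph{Step 4: the value of $\Theta$.} For $b\notin\mathcal G$ we have $H_1=0$. For $b\in\mathcal G$ the kernel $\Gamma_1(b,\cdot)$ has mass $1/\vartheta$, and \eqref{eq:quadratic} gives
\[
H_1(z,b)\le s^2-s+5\eta\qquad\text{when }w=1 .
\]
The function $H_1$ depends on $z$ only through $(s,w)$, and it does not depend on $R$. Also
\[
e_1(z,b)\ge s^2-2s\,m(b)+m(b)+R(w-1)^2 .
\]
Let $R\to\infty$. By \eqref{eq:penalty}, bounded convergence and \eqref{eq:weak},
\[
\liminf_{R\to\infty}\Theta\ge\int_{\mathcal G}\min_{0\le s\le1}\{s-2sm+m\}\,W_1-5\eta
=\int_{\mathcal G}\min\{m,1-m\}\,W_1-5\eta\ge\tfrac12-6\eta .
\]
Fix $R$ with $\Theta\ge\frac12-7\eta$. Since $\EB(A_0,\pi_1)\le\frac14$, Lemma~\ref{lem:exchange} gives the assertion with $e_*=\kappa/4$ and $c=2-32\eta$.

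\medskip\noindent\textbf{Part (iii).}
Let $A_0=I_2\otimes A_*$ and $x^0=0$. For $t\in[0,1]$, let $x^1$ equal $t$ on the first copy of $A_*$ and $1$ on the second, and let $\pi_1$ be the point mass at $x^1$. Then
\[
\Lambda(b)=\sum_j\ell_{b_j}(a_j\cdot x^1),\qquad \Delta(b):=\tilde f(x^1;b)=\sum_jF(a_j\cdot x^1,b_j).
\]
Both $t$ and $1$ occur among the numbers $a_j\cdot x^1$. By (A1), $y\mapsto\ell_y(1)$ is not almost everywhere constant, and so neither is $\Lambda$.

Suppose first that for every $t$ there is $c_t\ge0$ such that $\Delta+c_t\Lambda$ is almost everywhere constant. By Fubini's theorem, so are $F(1,y)+c_t\ell_y(1)$ and $F(t,y)+c_t\ell_y(t)$. The first of these shows that $c_t=c$ does not depend on $t$. The second, used for rational $t$ and extended by continuity, gives $F(t,y)=-c\,\ell_y(t)+u(t)$. As $F$ is not matched, $c=0$.

In this case the set of minimizers does not depend on the data. Take the uniform prior on the two constant stacks with values $0$ and $1$. Then $\Eg$ is at least $1/4$ per pixel. The two stacks can be told apart with error probability $o(1)$, so $\EB=o(N)$.

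In the remaining case, fix $t$ such that $\Delta+c\Lambda$ is nonconstant for every $c\ge0$. For large $C$, the function $\Lambda$ is nonconstant on $\Omega=\{G_0\le C\}$. For large $C$, every $\Delta+c\Lambda$ with $c\ge0$ is also nonconstant on $\Omega$. Indeed, an exceptional $c$ would be unique, hence the same for all large $C$, and it would then be exceptional on the whole space.

Let $\bar\Lambda,\bar\Delta\in L^2(\Omega)$ be the centered restrictions, extended by zero. They are bounded and nonzero, and they are not negative multiples of each other. So
\[
h=-\bar\Lambda/\|\bar\Lambda\|_2-\bar\Delta/\|\bar\Delta\|_2
\]
satisfies $\int h=0$, $\int h\Lambda<0$ and $\int h\Delta<0$. For $\lambda>0$, let $\gamma$ have density $\lambda h_-(b)h_+(b')/\int h_+$. Then $g'-g=\lambda h$, so $\gamma$ is an exchange.

We have $H_1=\lambda H$, where $H$ does not depend on $\lambda$ and $\int H(x^1,b)W_1(b)\,db=\int h\Delta$. By \eqref{eq:penalty} and bounded convergence, as $\lambda\to0$,
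\[
\frac{\Theta}{\lambda}=\int\min_z\big\{\lambda^{-1}\|z-x^1\|^2-H(z,b)\big\}W_1(b)\,db\ \longrightarrow\ -\int h\Delta>0 .
\]
Fix $\lambda$ with $\Theta>0$. Since $\EB(A_0,\pi_1)=0$, Lemma~\ref{lem:exchange} with $\eta=\Theta/2$ completes the proof.
\end{proof}

\subsection{The Price of Local Minimization}
The regularizers in Lemma~\ref{lem:sample} create many local minimizers. The next theorem shows that inaccurate local minimizers cannot be avoided in general.

\begin{theorem}\label{thm:loc}
Assume (A1)--(A3). If $F$ is matched and $p$ is canonical, then $\Cl=1$. In all other cases $\Cl=\infty$. If $F$ is matched and $p$ is not canonical, there are a fixed prior on two pixels and scanners with $3N$ rays for which $\El/\EB$ grows exponentially in $N$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:convex} and Theorem~\ref{thm:glob}(iii), only the last assertion needs proof. There are $t<t'$ such that
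\[
D(y)=\ell_y(t)+\ell_y(t')-2\ell_y\big(\tfrac{t+t'}2\big)
\]
is not almost everywhere constant. Otherwise, by using rational $t,t'$ and continuity, the differences between almost all $\ell_y$ would be affine, and $p$ would be canonical.

Let the prior be uniform on $x^0=(t,t')$ and $x^1=(t',t)$. Let the scanner have the rows $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$, each repeated $N$ times. The data $b$ consist of $N$ triples $\omega=(y_1,y_2,y_3)$, and one triple has log-likelihood
\[
\mathcal L(z;\omega)=\ell_{y_1}(z_1)+\ell_{y_2}(z_2)+\ell_{y_3}\big(\tfrac{z_1+z_2}2\big).
\]
Put $W_u=e^{\mathcal L(x^u;\cdot)}$ and $\Lambda=\log(W_1/W_0)$. Define $\chi$ and a probability density $Q$ by
\[
e^{-\chi}=\int\sqrt{W_0W_1},\qquad Q=e^{\chi}\sqrt{W_0W_1}.
\]
By (A3), $\sup_z|\mathcal L(z;\cdot)|$ is integrable under $Q$. Swapping $y_1$ and $y_2$ shows that $\int Q\Lambda=0$. Hence $\KL(Q\|W_u)=\chi$ for $u=0,1$. With $P_u=W_u^{\otimes N}$,
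\begin{equation}\label{eq:bhatt}
\EB=\|x^0-x^1\|^2\int\frac{P_0P_1}{2(P_0+P_1)}\le\int\sqrt{P_0P_1}=e^{-N\chi}.
\end{equation}

\emph{Step 1: two data laws near $Q$.} Choose $C$ so large that $D(y)$ and $\ell_y(t')-\ell_y(t)$ are both nonconstant on $\Omega=\{G\le C\}$. Let $g_1$ and $g_2$ be their centered restrictions to $\Omega$, extended by zero. Put $\nu=\mathbf 1_\Omega/\mu(\Omega)$ and $\theta_i(s)=\int g_i(y)\ell_y(s)\,d\mu(y)$. For $\lambda>0$ define
\[
h=(g_1+\lambda g_2)\otimes\nu\otimes\nu+\nu\otimes g_1\otimes\nu-2\,\nu\otimes\nu\otimes g_1 .
\]
Then $\int h=0$, and
\[
k(z):=\int h\,\mathcal L(z;\cdot)=\theta_1(z_1)+\theta_1(z_2)-2\theta_1\big(\tfrac{z_1+z_2}2\big)+\lambda\theta_2(z_1).
\]
In particular $\int h\Lambda=k(x^1)-k(x^0)=\lambda\|g_2\|_2^2>0$.

At $\lambda=0$, the function $k$ vanishes on the diagonal of $\Xc$, and $k(x^0)=\|g_1\|_2^2>0$. We can therefore fix $\lambda,\rho,a>0$, with $\rho$ smaller than the distance from $x^0$ to the diagonal, such that
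\begin{equation}\label{eq:barrier}
k(z)\ge k(d)+a\qquad\text{whenever }\|z-x^0\|\le\rho\text{ and }d_1=d_2 .
\end{equation}

Let $Q_1=Q+\epsilon h$ and $Q_0=Q-\epsilon h$. These are probability densities for small $\epsilon$, because $h$ is bounded and $Q$ is bounded away from zero on $\Omega^3$. For both values of $u$, the derivative of $\KL(Q_u\|W_u)$ at $\epsilon=0$ is $-\frac12\int h\Lambda<0$. Fix $\epsilon,\delta>0$ such that $\KL(Q_u\|W_u)\le\chi-2\delta$ for $u=0,1$.

Let $\mathcal T_u$ be the set of data $(\omega_1,\dots,\omega_N)$ with
\[
\sup_z\Big|\frac1N\sum_i\mathcal L(z;\omega_i)-\int Q_u\mathcal L(z;\cdot)\Big|<\frac{\epsilon a}2,
\qquad \sum_i\log\frac{Q_u(\omega_i)}{W_u(\omega_i)}\le N(\chi-\delta).
\]
The laws of large numbers in $C(\Xc)$ and in $\R$ give $Q_u^{\otimes N}(\mathcal T_u)\to1$. Hence, for large $N$,
\begin{equation}\label{eq:mass}
P_u(\mathcal T_u)\ge\tfrac12e^{-N(\chi-\delta)} .
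\end{equation}

\emph{Step 2: an inaccurate local minimizer.} Let $r$ be any regularizer. We claim that for at least one $u$, every $b\in\mathcal T_u$ has a local minimizer farther than $\rho$ from $x^u$.

Suppose not. Then there are $b^0\in\mathcal T_0$ and $b^1\in\mathcal T_1$ such that all local minimizers of $\phi(\cdot;b^u)$ lie within $\rho$ of $x^u$. Let $z$ be a global minimizer of $\phi(\cdot;b^0)$. It lies in the triangle $\{x\in\Xc:x_1\le x_2\}$. Let $d$ minimize $\phi(\cdot;b^1)$ over this triangle. If $d_1<d_2$, then $d$ is a local minimizer on $\Xc$ that is farther than $\rho$ from $x^1$. So $d_1=d_2$.

Add the inequalities $\phi(d;b^1)\le\phi(z;b^1)$ and $\phi(z;b^0)\le\phi(d;b^0)$. The regularizer cancels, and we are left with
\[
f(z;b^0)-f(z;b^1)\le f(d;b^0)-f(d;b^1).
\]
By the definition of $\mathcal T_u$, the function $N^{-1}(f(\cdot;b^0)-f(\cdot;b^1))$ differs from $2\epsilon k$ by less than $\epsilon a$. Hence $k(z)<k(d)+a$, which contradicts \eqref{eq:barrier}.

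The claim and \eqref{eq:mass} give $\El\ge\frac14\rho^2e^{-N(\chi-\delta)}$. Together with \eqref{eq:bhatt}, this yields $\El/\EB\ge\frac14\rho^2e^{\delta N}$.
\end{proof}

\section{Results for Low-Dose CT}\label{sec:ct}
\subsection{Comparison of Data Fidelities}
The noise model used in \cite{elda} is
\begin{equation}\label{eq:ct}
Y=\mathrm{Poisson}(I_0e^{-Lt})+\mathcal N(0,\sigma^2),
\end{equation}
with independent summands. Here $I_0>0$ is the incident intensity, and $L>0$ converts $t\in[0,1]$ to the physical line integral.

Call $F$ \emph{of finite rank} if it is a finite sum $\sum_iu_i(t)v_i(y)$, with $u_i$ continuous and $v_i$ Borel of at most polynomial growth. One example is post-log weighted least squares,
\begin{equation}\label{eq:pwls}
F(t,y)=\tfrac12w(y)\Big(Lt-\log\frac{I_0}{\max\{y,y_0\}}\Big)^2,
\end{equation}
where $y_0>0$ keeps the logarithm defined and the weight $w$ has at most polynomial growth. The choice $w=1$ corresponds to the fidelity of \cite{elda}. Pre-log least squares also has finite rank, as does the shifted Poisson fidelity
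\[
F(t,y)=I_0e^{-Lt}-(y+\sigma^2)_+\log(I_0e^{-Lt}+\sigma^2).
\]

\begin{corollary}\label{cor:ct}
For all $I_0,L>0$, the prices under the noise law \eqref{eq:ct} are as follows.
\begin{center}\upshape
\begin{tabular}{llcc}
\toprule
Electronic noise & Data fidelity & $\Cg$ & $\Cl$\\
\midrule
$\sigma=0$ & negative log-likelihood & $1$ & $1$\\
$\sigma=0$ & linearized least squares $\frac12(Lt-1+y/I_0)^2$ & $1$ & $1$\\
$\sigma=0$ & post-log least squares \eqref{eq:pwls}, any weight & $\infty$ & $\infty$\\
$\sigma>0$ & negative log-likelihood & $2$ & $\infty$\\
$\sigma>0$ & any fidelity of finite rank & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
The mean of $Y$ determines $t$. The Fisher information is at most that of the Poisson count, which is at most $L^2I_0$. All moments of $Y$ are finite, so fidelities of finite rank satisfy their part of (A3).

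For $\sigma=0$ we have $\ell_y(t)=-Lyt+I_0(1-e^{-Lt})$. So (A1)--(A3) hold and the law is canonical. Linearized least squares is matched, with $c=1/I_0$. Suppose that \eqref{eq:pwls} were matched. Subtracting the identities for two values of $y$ and comparing coefficients of $t^2$ shows that $w$ is constant. Comparing coefficients of $t$ then shows that $w\log\max\{y,y_0\}-cy$ is constant on the nonnegative integers. This is impossible for $c>0$.

For $\sigma>0$, define
\[
P(z)=\sum_{k\ge0}e^{-k^2/(2\sigma^2)}\frac{z^k}{k!},\qquad K(\xi)=\log P(e^\xi).
\]
Summing over the photon count gives
\[
\ell_y(t)=I_0(1-e^{-Lt})+K(\xi-Lt)-K(\xi),\qquad \xi=y/\sigma^2+\log I_0 .
\]
The function $K$ is real analytic, increasing and convex. Hence $-LK'(\xi)\le\ell_y(t)\le I_0$. Now $K'(\xi)$ is the conditional mean of the count given $Y=y$ at $t=0$, so it is integrable under $p(\cdot|0)$. Since $p(\cdot|t)\le e^{I_0}p(\cdot|0)$, assumptions (A1)--(A3) hold.

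Suppose that the law is canonical, or that some fidelity of finite rank is matched. In either case the functions $t\mapsto K(\xi-Lt)$ lie in a fixed finite-dimensional subspace of $C[0,1]$ for almost every $\xi$. This subspace is closed, so it contains these functions and all their $\xi$-derivatives for every $\xi$. Thus $K$ solves a nontrivial linear differential equation with constant coefficients, first on an interval and then on $\R$ by analyticity. So $K$ extends to an entire function.

Then $P(e^\xi)=e^{K(\xi)}$ on $\mathbb C$ and $P(0)=1$, so $P$ has no zeros. Since $|P(z)|\le e^{|z|}$, Hadamard's factorization theorem gives $P(z)=e^{az}$. The coefficients of $z$ and $z^2$ give $a=e^{-1/(2\sigma^2)}$ and $a^2=e^{-2/\sigma^2}$, a contradiction. The table now follows from Theorems~\ref{thm:glob} and~\ref{thm:loc}.
\end{proof}

\subsection{Consequences for Learned Descent Networks}
Local minimizers of a Lipschitz objective on $\Xc$ are Clarke stationary for the constrained problem. For a convex objective the converse holds. By Lemma~\ref{lem:convex}, the last column of Corollary~\ref{cor:ct} is therefore also the price when all Clarke stationary points are counted and the objective is required to be Lipschitz.

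Without electronic noise, least squares on the data $1-y/I_0$ in place of $\log(I_0/y)$ admits regularizers for which stationarity certifies an error arbitrarily close to the Bayes error. With electronic noise, no fidelity satisfying our assumptions admits such a certificate on all problems, even up to a constant factor.

The lower bounds concern minimizers of \eqref{eq:model} over the box of admissible images. They do not cover a network stopped after a few phases, or a method that uses its initialization to select a good local minimizer. Nor do they cover a regularizer that depends on the data. ELDA's non-local term becomes such a regularizer when its similarity weights are computed once from the initial reconstruction. That device is introduced in \cite{elda} to save time, but it also takes the method outside the scope of these bounds.

Finally, the prices are worst-case values, and we do not claim that clinical images attain them. In Theorem~\ref{thm:glob} the loss is a constant per pixel, though that constant may be small. In the example for Theorem~\ref{thm:loc}, the Bayes error and the lower bound are both exponentially small.

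\section{Conclusion}
We have determined the worst-case accuracy of a variational model with a fixed ray-wise fidelity and an arbitrary learned regularizer. The model loses nothing for the likelihood of a canonical noise law, a factor of exactly two for any other likelihood, and an unbounded factor for any other fidelity. Only in the first case can stationarity alone guarantee a bounded loss. Low-dose CT with electronic noise falls in the second case when the exact likelihood is used, and in the third when the usual least squares or shifted Poisson approximations are used.

\end{document}
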